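# The Price of a Greedy Head: Nearly Tight Regret Bounds for Optimize-and-Estimate Audit Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Bin Sampling (Henderson et al. 2023) audits $K$ of $N$ arms per round and gives all but $m$ of these audits to the arms that a fitted model ranks highest. Its regret guarantee, of order $K\sqrt{NT\log|\mathcal F|}$ up to logarithms, covers only $m=1$. We determine how far any rule for the remaining $m$ audits can improve it. We assume i.i.d. rounds, a least-squares fit over a finite realizable class $\mathcal F$, $1\le m\le K/2\le N/4$, and sufficiently large $d=\log|\mathcal F|$ and $T$.

With refits at doubling times, the minimax regret is $\Theta(K\sqrt{NTd/m})$ if rewards within a round may be dependent, and $\Theta(\sqrt{KNTd/m})$ if they are independent. With a refit in every round, the first rate falls to $\sqrt{KTd(N+K^2/m)}$ and the second is unchanged, both up to a factor $O(\sqrt{\log(N/K)})$. All our upper bounds are attained by policies with exactly unbiased population estimates.

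## 1 Introduction

An audit agency wants both to recover revenue and to estimate population non-compliance without bias. Henderson et al. (2023) model this as an *optimize-and-estimate structured bandit* and propose Adaptive Bin Sampling (ABS). ABS first takes the $\zeta$ arms with the highest predicted reward, which we call the *head*. It randomizes only the remaining $m=K-\zeta$ audits. In their best configurations the head is 80% of the budget.

Their Appendix U states a regret bound of
$$O\Big(\log T+K\sqrt{(N-\zeta+D)\,T\log(|\mathcal F|T/\delta)}\Big),\tag{1}$$
with probability $1-\delta$, where $D$ controls the width of the strata. The bound assumes $m=1$ and refits at doubling times, and they leave $m>1$ open. We ask what regret is possible if the head is kept and the other audits are chosen in the best possible way. Under the assumptions of Sections 2 and 4, we obtain four answers.

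First, the leading term of (1) is optimal, apart from $D$ and the $T/\delta$ inside the logarithm. With doubling refits and dependent rewards, the best rate is $K\sqrt{NTd/m}$. The lower bound holds even if the exploratory audits are chosen by someone who knows the true reward function.

Second, independence of rewards within a round improves this rate by exactly a factor of order $\sqrt K$.

Third, the refit schedule matters when rewards are dependent. For $m=1$ and $K=\sqrt N$, refitting in every round gains a factor $N^{1/4}$, up to a logarithm.

Fourth, training on every audit can hurt. With dependent rewards and doubling refits, discarding most of the head's outcomes improves the worst-case regret by a factor of order at least $\sqrt{K/m}$.

## 2 Background

**Related Work.** Bound (1) adapts the analysis of Sen et al. (2021), who prove regret $O(K\sqrt{(N-K+1)T\log(|\mathcal F|T/\delta)})$ with one exploratory arm. Neither analysis assumes independent rewards across arms, and neither gives a lower bound or covers $m>1$. We compare with (1) as stated and do not rely on its proof, whose last summation appears to charge a per-round constant only once per epoch.

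Qin and Zhang (2026) obtain $O(\sqrt{KNT\log|\mathcal F|})$ for general combinatorial semi-bandits, but their policy is free to randomize all $K$ arms. Chugg et al. (2023) study reward–variance trade-offs in the optimize-and-estimate setting. Bastani et al. (2021) and Slivkins et al. (2025) study purely greedy policies, and we borrow the word *decoy* from the latter. We know of no earlier lower bound in terms of the number of exploratory arms.

Our upper bounds build on known tools:

- inverse gap weighting (Abe and Long 1999), in log-barrier form (Foster et al. 2020; Qin and Zhang 2026);
- the induction of Simchi-Levi and Xu (2022);
- the counterfactual potential of Xu and Zeevi (2020).

The new ingredients are the treatment of a forced head, a second model that steers the head's training data, and the lower-bound constructions.

**Problem Formulation.** We use the model of Sen et al., to which Henderson et al. reduce their problem. In round $t$, a population of contexts $x_t=(x_{t,1},\dots,x_{t,N})$ and rewards $r_t\in[0,1]^N$ are drawn from a fixed law, independently of other rounds. We assume
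$$\mathbb E[r_{t,a}\mid x_t]=f^*(x_{t,a})$$
for some $f^*$ in a known class $\mathcal F$ of $[0,1]$-valued functions with $\log|\mathcal F|\le d$. Rewards are *independent* if the coordinates of $r_t$ are independent given $x_t$. They are *arbitrary* if no such condition is imposed.

The policy sees $x_t$, audits $K$ distinct arms, and then sees their rewards. Its regret is its expected total shortfall over $T$ rounds against the $K$ arms with the largest values of $f^*$.

At each *refit time* $t$, before seeing $x_t$, the policy chooses $\hat f\in\mathcal F$ to minimize the total squared error on all earlier audits. Refits are *doubling* if they occur at $t=1,2,4,\dots$, and *yearly* if they occur in every round.

A policy is **$\zeta$-greedy** if in every round it audits $\zeta$ arms with the highest values of the current $\hat f$. It may break ties as it likes and may choose its other $m=K-\zeta$ audits by any rule. ABS with a least-squares model is $\zeta$-greedy for every mixing function, stratification and trim.

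## 3 Methods

**Barrier Design.** Given predictions $g_1,\dots,g_N$, a head size $\zeta<K$ and $\gamma>0$, let $H$ consist of $\zeta$ arms with the largest predictions. Define $p=\mathrm{Bar}(g,\zeta,\gamma)$ by
$$p_a=1\quad(a\in H),\qquad p_a=\frac1{\max\{1,\ \nu-\gamma g_a\}}\quad(a\notin H),$$
where $\nu$ is chosen so that $\sum_ap_a=K$. Such a $\nu$ exists by continuity.

We sample by dependent rounding (Gandhi et al. 2006). It returns a set $S$ of size exactly $K$ with $\Pr(a\in S)=p_a$ and $\Pr(a,a'\in S)\le p_ap_{a'}$ for $a\ne a'$.

Both algorithms below have parameters $A$ and $\sigma$. At a refit time $t$ they set
$$\gamma_t=\sqrt{At/(\sigma d)}\tag{2}$$
and keep this value until the next refit.

> **Algorithm 1: Barrier Sampling** (either schedule).
> Set $A=3KN/m$. Set $\sigma=1$ for independent rewards and $\sigma=K$ for arbitrary rewards.
> In each round, audit a set drawn from $\mathrm{Bar}(\hat f,\zeta,\gamma_t)$.

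**Scout Sampling.** Dependent rewards can make $\hat f$ a poor guide. The second algorithm therefore keeps another model $g$, trained on one audit per round, and uses it to choose the exploratory audits.

> **Algorithm 2: Scout Sampling** (yearly refits of $\hat f$).
> Set $A=3KN$ and $\sigma=1$. At times $t=1,2,4,\dots$, update $\gamma_t$ and fit $g$ by least squares on the past *probes*. In each round:
> 1. Draw a $K$-set $Q$ from $q=\mathrm{Bar}(g,0,\gamma_t/K)$ and order it uniformly at random.
> 2. Audit the head $H$ of $\hat f$ and the first $m$ arms of $Q\setminus H$.
> 3. Record the first arm of $Q$ as the probe.

Step 2 is possible because $|Q\setminus H|\ge m$. The first $m$ arms of $Q$, including the probe, are always audited.

**Population Estimation.** Both algorithms audit a set $U$ with known, positive inclusion probabilities $\pi_a$. In Algorithm 1 it is the whole sample. In Algorithm 2 it is the first $m$ arms of $Q$, with $\pi_a=mq_a/K$. The Horvitz–Thompson estimate $N^{-1}\sum_{a\in U}r_a/\pi_a$ is therefore exactly unbiased for the round's mean reward, whatever the rewards are.

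## 4 Evaluation Protocol

For each refit schedule and each type of reward, define
$$R^*=\sup_{\mathcal F:\ \log|\mathcal F|\le d}\ \ \inf_{\zeta\text{-greedy policies}}\ \ \sup_{\text{realizable laws}}\ \text{regret}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Except in Theorem 2, we assume
$$1\le m\le K/2,\qquad 2K\le N,\qquad d\ge C_0\log(N/K),\qquad T\ge C_0N^2d,\tag{3}$$
where $C_0$ is a sufficiently large universal constant. The lower bounds do not require the policy to produce an estimate.

## 5 Results

**The published rate is optimal under doubling refits.**

**Theorem 1.** *Assume (3) and doubling refits. Then*
$$R^*\asymp K\sqrt{NTd/m}\ \text{ for arbitrary rewards},\qquad R^*\asymp\sqrt{KNTd/m}\ \text{ for independent rewards}.$$
*Algorithm 1 attains both rates. Both lower bounds hold even for policies that know the law of the data.*

In the lower bound, false models gain an advantage by fitting noise in a few rounds. When the head's rewards move together, this advantage is of order $Kd$. Each false model overrates one of about $N/K$ groups of arms, and $m$ audits per round cannot refute them all before the next refit.

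**The obstruction survives when arms are i.i.d.** Henderson et al. describe each population as $N$ independent draws from one distribution. The dependence on $K,N,m,T$ remains optimal in that special case.

**Theorem 2.** *Let $1\le m\le K/2\le N/4$, $N\ge C_0K\log N$ and $T\ge C_0N^2$. There is a class with $|\mathcal F|\le 2N/K+1$ and a realizable law with i.i.d. arm contexts and dependent rewards on which every $\zeta$-greedy policy with doubling refits has regret $\gtrsim K\sqrt{NT/m}$.*

**Yearly refits change the rate for dependent rewards.**

**Theorem 3.** *Assume (3) and yearly refits. For arbitrary rewards,*
$$\sqrt{KTd\,(N+K^2/m)}\ \lesssim\ R^*\ \lesssim\ \sqrt{KTd\,\big(N\log(N/K)+K^2/m\big)},$$
*and Algorithm 2 attains the upper bound. For independent rewards,*
$$\sqrt{\frac{KNTd}{m\log(N/K)}}\ \lesssim\ R^*\ \lesssim\ \sqrt{\frac{KNTd}{m}},$$
*and Algorithm 1 attains the upper bound.*

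The two terms in the first display come from different errors. Overrated arms enter the head, which soon corrects them. This gives the term $N$. Underrated arms can be corrected only by exploratory audits, which gives the term $K^2/m$. So for arbitrary rewards, up to the logarithm, exploration stops improving the worst-case rate once its share $m/K$ reaches the audit rate $K/N$.

**Discarding greedy outcomes can help.**

**Theorem 4.** *Assume (3), arbitrary rewards and doubling refits. Run Algorithm 1 with $A=4KN/m$ and $\sigma=2m$, but train $\hat f$ only on the $m$ exploratory audits and $m$ uniformly chosen head audits from each round. Its regret is $\lesssim\sqrt{KNTd}$.*

This policy escapes Theorem 1 because its model is not fitted to all audits. Henderson et al. find empirically that adding non-random audits to the training data helps. Theorems 1 and 4 show that the reverse holds in the worst case when rewards are dependent.

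## 6 Discussion

Under the protocol of (1), no choice of strata or mixing function improves the polynomial dependence on $K$, $N$ and $T$. Improvement is possible through more exploratory audits, independent rewards, more frequent refits, or a different training set.

Several limitations remain.

- Theorem 3 leaves gaps of order $\sqrt{\log(N/K)}$.
- The factor $\sqrt d$ in our lower bounds uses populations whose contexts are dependent within a round. Theorem 2 does not have this factor.
- Our samplers replace ABS's strata by dependent rounding, so we settle $m>1$ for a variant of ABS.
- Like (1), our upper bounds do not control the variance of the population estimate.

## Appendix A: Regret Upper Bounds

A *rule* $q$ maps each population $x$ to a vector in $[0,1]^N$ with sum $K$. We identify a function $g$ with the vector $(g(x_a))_a$. Let $\mathbb E_x$ average over a fresh population with the history held fixed, and put
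$$R_g(q)=\mathbb E_x\Big[\max_{|S|=K}\sum_{a\in S}g_a-\langle q,g\rangle\Big],\qquad R=R_{f^*}.$$

**Lemma 1.** *Let $0\le\zeta<K$ and $p=\mathrm{Bar}(g,\zeta,\gamma)$. Then $R_g(p)\le N/\gamma$, and for every rule $q$,*
$$\mathbb E_x\sum_a\frac{q_a}{p_a}\le\frac{3KN}{K-\zeta}+\gamma R_g(q).$$

*Proof.* Fix $x$. Put $u_a=\nu-\gamma g_a$, $B=\{a:p_a=1\}$ and $\lambda=N/(K-\zeta)$. Outside $B$ we have $u_a=1/p_a$. Since $p$ and $q$ have the same sum,
$$\gamma\langle p-q,g\rangle=\langle q-p,u\rangle=\sum_{a\notin B}\frac{q_a}{p_a}-(N-|B|)-\sum_{a\in B}(1-q_a)u_a.\tag{4}$$
The set $B$ consists of at most $K$ arms with the highest predictions. Taking $q$ to be the indicator of a top-$K$ set containing $B$ proves the first claim.

Some arm outside $H$ has $p_a\ge1/\lambda$, and hence $u_a\le\lambda$. It follows that $u_a\le\lambda$ on $H$. On $B\setminus H$ we have $u_a\le1\le\lambda$. So (4) gives
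$$\sum_a q_a/p_a\le K+N+\lambda K+\gamma\langle p-q,g\rangle.$$
Finally, $K$ and $N$ are at most $\lambda K$, and $\mathbb E_x\langle p-q,g\rangle\le R_g(q)$. ∎

**Lemma 2.** *In each round $\tau$, let a training set $U_\tau$ be chosen before the rewards are seen, with inclusion probabilities $w_\tau(x_\tau)$ given the past and $x_\tau$. Suppose that either*

*(a) $|U_\tau|\le\sigma$ always; or*

*(b) $\sigma=1$, rewards are independent, and the inclusion indicators have nonpositive conditional covariances.*

*Then there is a random $Z\ge1$ with $\mathbb EZ\le4d+5$ such that, for every $t$ and every least-squares fit $g$ on $U_1,\dots,U_{t-1}$,*
$$\sum_{\tau<t}\mathbb E_x\min\{\sigma,\langle w_\tau,(g-f^*)^2\rangle\}\le\sigma Z.$$

*Proof.* Fix $f\in\mathcal F$. Put $e=f-f^*$ and $y=\sigma^{-1}\sum_{a\in U_\tau}e_a^2$. The excess squared error of $f$ in round $\tau$ is
$$\ell_\tau=\sigma y-2\sum_{a\in U_\tau}e_a(r_a-f^*_a).$$
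Apply Hoeffding's lemma to the whole sum in case (a), where its range has length at most $\sum_{a\in U_\tau}|e_a|\le\sigma\sqrt y$. Apply it to each term in case (b). Either way,
$$\mathbb E[\exp(-\ell_\tau/\sigma)\mid\text{past},x_\tau,U_\tau]\le\exp(-y/2)\le1-\frac{y}{2+y}.$$

Now condition only on the past and $x_\tau$, and let $\bar y=\mathbb Ey=\langle w_\tau,e^2\rangle/\sigma$. In both cases $\mathbb Ey^2\le\bar y+\bar y^2$. By Cauchy–Schwarz,
$$\mathbb E\frac y{2+y}\ge\frac{\bar y}{3+\bar y}\ge\frac{\min\{1,\bar y\}}4.$$
Hence, with $I_\tau=\mathbb E_x\min\{1,\bar y\}$, the process $\exp\sum_{\tau<t}(I_\tau/4-\ell_\tau/\sigma)$ is a supermartingale.

Let $Z_0\ge0$ be the supremum of the exponent over $t$ and $f$. Ville's inequality and a union bound give $\Pr(Z_0>d+u)\le\exp(-u)$. A least-squares fit has $\sum_{\tau<t}\ell_\tau\le0$, so $Z=1+4Z_0$ works. ∎

**Lemma 3.** *In the setting of Lemma 2, under either schedule, let $g_t$ be the fit at refit time $t$, and let the map $w_t$ be kept until the next refit. With $\gamma_t$ as in (2), suppose that*
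$$\mathbb E_x\sum_aq_a/w_{t,a}\le A+\gamma_tR_{g_t}(q)$$
*for all rules $q$. Put $b_t=A/\gamma_t+12(\sigma\gamma_t+K)Z/t$. Then at every refit time and for every rule $q$,*
$$R_{g_t}(q)\le\tfrac54R(q)+2b_t,\qquad R(q)\le\tfrac43\big(R_{g_t}(q)+2b_t\big).\tag{5}$$

*Proof.* Let $\varepsilon_t(q)=|\mathbb E_x\langle q,g_t-f^*\rangle|$. We prove by induction that
$$\varepsilon_t(q)\le R(q)/4+b_t\quad\text{for all }q.\tag{6}$$
This implies (5). Indeed, if $\hat q$ and $q^*$ are optimal for $g_t$ and $f^*$, then
$$R_{g_t}(q)\le R(q)-R(\hat q)+\varepsilon_t(\hat q)+\varepsilon_t(q),\qquad R(q)\le R_{g_t}(q)+\varepsilon_t(q^*)+\varepsilon_t(q).$$

For $t=1$, (6) holds because $b_1\ge K$. For $t\ge2$, the interval $[t/2,t)$ contains at least $t/3$ rounds. By Lemma 2, one of them, $\tau$, has
$$\mathbb E_x\min\{\sigma,Y\}\le3\sigma Z/t,\qquad\text{where }Y=\langle w_\tau,(g_t-f^*)^2\rangle.$$
The refit time $t'$ in force at $\tau$ lies in $[t/2,t)$, so $b_{t'}\le2b_t$ and $\gamma_{t'}\le\gamma_t$. By induction,
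$$V:=\mathbb E_x\sum_a q_a/w_{\tau,a}\le A+\gamma_t\big(\tfrac54R(q)+4b_t\big).$$
Use Cauchy–Schwarz on $\{Y\le\sigma\}$ and the trivial bound $K$ on $\{Y>\sigma\}$. This gives
$$\varepsilon_t(q)\le\sqrt{\frac{3\sigma ZV}t}+\frac{3KZ}t\le\frac V{8\gamma_t}+\frac{(6\sigma\gamma_t+3K)Z}t\le\frac{R(q)}4+b_t.\qquad∎$$

**Proof of the bounds for Algorithm 1 and of Theorem 4.** For Algorithm 1, take $w=p$. Lemma 2 applies through (a) for arbitrary rewards and through (b) for independent rewards. Lemma 1 supplies the hypothesis of Lemma 3. It also gives $R_{\hat f}(p)\le A/\gamma_t\le b_t$, so $R(p)\le4b_t$ by (5). Moreover,
$$\mathbb Eb_t\lesssim\sqrt{\sigma Ad/t}+Kd/t.\tag{7}$$
Charge $K$ to each of the first $d$ rounds and sum (7) over the rest. The regret is
$$\lesssim\sqrt{\sigma ATd}+Kd\log(eT/d).$$
Since $T/d\ge N^2$, the second term is $\lesssim Kd(T/d)^{1/4}\le\sqrt{NTd}$, which the first term absorbs. Substituting $A$ and $\sigma$ gives the stated rates.

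For Theorem 4, the training set has size $2m$, with $w_a=m/\zeta$ on the head and $w_a=p_a$ elsewhere. The head contributes at most $\zeta^2/m\le KN/m$ to $\sum_aq_a/w_a$. The same argument therefore applies with $A=4KN/m$, and $\sigma A=8KN$. ∎

**Proof of the bound for Algorithm 2.** For $n$ a power of two, let $q^n$ be the scout's rule during the epoch $[n,2n)$. The probe has inclusion probabilities $q^n/K$. By Lemma 1 with head size $0$, Lemma 3 applies to the scout with $A=3KN$ and $\sigma=1$. Therefore $R(q^n)\le4b_n$, and every rule $p$ satisfies
$$\mathbb E_x\sum_a\frac{p_a}{q^n_a}\le3N+\frac{\gamma_n}K\Big(\frac54R(p)+2b_n\Big).\tag{8}$$

Let $p_t$ be the rule giving the inclusion probabilities of the audited set $S$, and let $e_t=\hat f_t-f^*$. We have $p_t\ge(m/K)q^n$. Also $S\setminus Q\subseteq H$, while $Q\setminus S$ avoids $H$, so $\hat f_t$ values $S$ at least as highly as $Q$. Thus
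$$R(p_t)\le R(q^n)+\mathbb E_x\langle q^n,|e_t|\rangle+\mathbb E_x\langle p_t,|e_t|\rangle.\tag{9}$$

Put $v_t=\sum_{\tau\le t}p_\tau$. Apply Lemma 2(a) to all audits with $\sigma=K$, and call its variable $Z'$. The truncation is inactive and round $t$ adds at most $K$, so
$$\mathbb E_x\langle v_t,e_t^2\rangle\le2KZ'.\tag{10}$$

Fix an epoch with $n\ge2$, and let $\bar p$ be the average of its rules $p_t$. The epoch's regret is $\mathbb E[nR(\bar p)]$.

In the $j$th round of the epoch, $v_t\ge j(m/K)q^n$. By (10) and Cauchy–Schwarz, the middle term of (9) is at most $\sqrt{2K^3Z'/(mj)}$. These terms sum to at most $3\sqrt{K^3Z'n/m}$.

For the last term of (9), put $\Lambda=\log(2K/m)\ge1$ and $\eta=\sqrt{3N\Lambda/(Kdn)}$. Coordinatewise,
$$p_t|e_t|\le \frac{p_t}{4\eta v_t}+\eta v_te_t^2.$$
So the last terms sum to at most $\Phi/(4\eta)+2\eta KZ'n$, where $\Phi=\mathbb E_x\sum_a\sum_{t\in[n,2n)}p_{t,a}/v_{t,a}$.

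We have $p_{t,a}/v_{t,a}\le\log(v_{t,a}/v_{t-1,a})$ and $v_{n-1}\ge(n/2)(m/K)q^{n/2}$. Hence
$$\Phi\le\mathbb E_x\sum_a\log\Big(1+\frac{2K}m\frac{\bar p_a}{q_a^{n/2}}\Big)\le N\Lambda+\mathbb E_x\sum_a\frac{\bar p_a}{q^{n/2}_a}.$$
Since $\gamma_{n/2}/K\le\eta n$, inequality (8) yields
$$\frac\Phi{4\eta}\le\frac{N\Lambda}\eta+\frac5{16}nR(\bar p)+\frac{nb_{n/2}}2.$$

Sum (9) over the epoch, move $\frac5{16}nR(\bar p)$ to the left, and take expectations using (7). For $n\ge d$, the epoch's regret is
$$\lesssim\sqrt{KNdn\Lambda}+\sqrt{K^3dn/m}.$$
The earlier epochs cost at most $2Kd\lesssim\sqrt{KNTd}$ in total, and completing the last epoch can only increase regret. Sum over epochs and use $N\Lambda\le N\log(N/K)+2K^2/m$. ∎

## Appendix B: Regret Lower Bounds

In Lemmas 4 and 6, put $L=\lfloor N/K\rfloor-1\ge N/(3K)$. A *standard population* has $L$ groups of $K$ arms, with one context per group. Its remaining arms, at least $K$ of them, are *safe* and pay exactly $1/2$.

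### B.1 Overrated Arms

**Lemma 4.** *Assume (3). Let $\kappa=1$ for independent rewards and $\kappa=\zeta$ for arbitrary rewards. Let $M=m$ for doubling refits and $M=K$ for yearly refits. There is one instance on which every $\zeta$-greedy policy has regret $\gtrsim\sqrt{\kappa KNTd/M}$.*

*Proof.* Let $n$ be the power of two in $(T/4,T/2]$, and set
$$h=\lfloor d/2000\rfloor\ge1000,\qquad\Delta^2=\frac{\kappa hL}{600MT},\qquad\eta=\min\{\Delta,(100KT)^{-1/2}\}.$$
By (3), $\Delta\le1/4$.

*The law.* Each round is a *shock* with probability $1.8h/n\le0.01$, and is *ordinary* otherwise.

- An ordinary round presents the standard population, and every group arm pays exactly $1/2-\Delta$.
- A shock has a type $z$, uniform on $1000h$ types. It presents $\kappa$ arms with context $z$. They share one reward, equal to $1/2$ or $1$ with equal probability. Its other arms have a null context and pay $0$.

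For $\kappa=1$ the rewards are independent.

*The class.* Every function is $0$ on the null context and takes a value in $\{1/2,3/4,1\}$ on each type.

- An *honest* function is correct on ordinary contexts and differs from $3/4$ on at most $h$ types.
- A *$j$-decoy* equals $f^*+\eta+2\Delta\mathbf 1\{\text{group }j\}$ on ordinary contexts, and its values on the types are unrestricted.

The truth is honest, and $\log|\mathcal F|\le\log(L+1)+1000h\log3\le d$. In a shock, every function puts all $\kappa$ arms of context $z$ in the head.

*A good event.* Let $\mathcal E$ be the event that all of the following hold:

1. Round 1 is ordinary.
2. At most $h$ shocks occur before round $n/2$.
3. At least $1.6h$ shocks occur before round $n$.
4. At most $h/20$ pairs of shocks before round $2n$ share a type.
5. At most $n/2$ shocks occur before round $2n$.

The failure probabilities are at most $0.01$, $90/h$, $180/h$, $0.13$ and $0.04$. Items 2 and 3 use Chebyshev's inequality, and items 4 and 5 use Markov's. Thus $\Pr(\mathcal E)\ge1/2$. Work on $\mathcal E$.

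*Decoys win.* At any refit time in $[n,2n)$, at least $1.5h$ types have been seen exactly once. Any honest function equals $3/4$ on at least $h/2$ of them. Replacing those values by the observed rewards lowers its squared error by at least $\kappa h/32$.

If group $j$ has received at most $MT/L$ audits, the squared error of a $j$-decoy on ordinary rounds is at most
$$9\Delta^2MT/L+\eta^2KT\le0.015\kappa h+0.01<\kappa h/32.$$
So every least-squares fit is a decoy, provided such a group exists.

For yearly refits such a group exists because there are only $KT$ audits. For doubling refits, consider the refit times $2,4,\dots,n/2$. At each, at most $h$ types have been seen. An honest function can match any decoy on those types and has strictly smaller error on ordinary rounds. These fits are therefore honest, and their heads contain no group arms. Before round $n$, the groups receive at most $K+mn\le mT$ audits in total, as required.

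*Regret.* At least $n/2$ rounds in $[n,2n)$ are ordinary. In each, the head consists of $\zeta\ge K/2$ group arms, each of which loses $\Delta$. The regret is at least $KT\Delta/32\gtrsim\sqrt{\kappa KNTd/M}$. ∎

### B.2 Underrated Arms

With yearly refits, a decoy that underrates good arms should stay ahead at all times, since the head starts collecting evidence against it as soon as it falls behind. We arrange this using the escape of a three-dimensional random walk, in the spirit of Dvoretzky and Erdős (1951).

**Lemma 5.** *Assume (3), arbitrary rewards and yearly refits. There is one instance on which every $\zeta$-greedy policy has regret $\gtrsim\sqrt{K^3Td/m}$.*

*Proof.* For $K\le24$ this follows from Lemma 4. Otherwise set
$$\kappa=\lfloor K/12\rfloor,\quad b=\lfloor d/2\rfloor,\quad n=\lfloor T/b\rfloor\ge K^2,\quad\delta=\epsilon/\sqrt n,\quad\Delta^2=\frac{\kappa\delta^2}{64m},$$
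where $\epsilon$ is a small universal constant.

*The instance.* Each round belongs to one of $b$ regimes, chosen uniformly. Different regimes have disjoint contexts. In each round draw $\xi$ uniformly from the unit sphere of $\mathbb R^3$. The population contains:

- for each $k=1,2,3$, exactly $\kappa$ *anchors* of kind $k$, each paying $3/4+\xi_k/4$;
- $K$ *good* arms, each paying $1/2+\Delta$;
- $N-K-3\kappa$ safe arms, each paying $1/2$.

On each regime separately, a function is either correct or one of six decoys, indexed by a signed coordinate vector $v\in\mathbb R^3$. Decoy $v$ predicts $3/4+\delta v_k/4$ on anchors of kind $k$, $1/2-\Delta$ on good arms, and $1/2$ on safe arms. Thus $\log|\mathcal F|=b\log7\le d$, and least squares separates over regimes. Anchors are always in the head.

*Decoys stay ahead.* Fix a regime, and let $X_j$ be the sum of its first $j$ vectors $\xi$. Some $v$ has $\langle v,X_j\rangle\ge|X_j|/2$. After $j$ visits, its squared error on anchors minus that of the truth is
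$$\frac\kappa{16}\big(j\delta^2-2\delta\langle v,X_j\rangle\big)\le\frac{\kappa\delta}{16}\big(j\delta-|X_j|\big).$$
A decoy's head contains no good arms. If decoys were used on visits $2,\dots,j$, then a decoy's squared error on good arms is at most
$$4\Delta^2(K+mj)\le\kappa\delta^2(K+j)/16.$$
By induction, decoys are used on all visits $2,\dots,n$ whenever
$$|X_j|>\delta(2j+K)\quad\text{for all }1\le j\le n.\tag{11}$$

*The probability of (11).* Newton's shell theorem gives $\mathbb E|x+\xi|^{-1}=1/\max\{1,|x|\}$. Hence $(|X_j|^{-1})_{j\ge1}$ is a supermartingale.

By spherical symmetry, the first coordinate of $X_J$ is distributed as $|X_J|U$, with $U$ independent and uniform on $[-1,1]$. By monotone convergence,
$$\mathbb E|X_J|^{-1}=\lim_{u\downarrow0}u^{-1}\Pr(|X_{J,1}|\le u).$$
That coordinate is also a sum of $J$ independent uniform variables on $[-1,1]$, whose density is $O(J^{-1/2})$. So $\mathbb E|X_J|^{-1}\lesssim J^{-1/2}$.

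By Ville's inequality, (11) fails for some $j\in[J,2J)$ with probability $\lesssim\delta(4J+K)/\sqrt J$. Summing over powers of two $J\le n$ gives $O(\delta(\sqrt n+K))=O(\epsilon)$. Choose $\epsilon$ so that this is at most $1/2$.

*Regret.* Draw each regime's sequence of vectors $\xi$ in advance. Independently of that sequence, the regime is visited at least $n/2$ times with probability at least $1/2$. Each visit under a decoy loses at least $(K-3\kappa-m)\Delta\ge K\Delta/4$. The total regret is $\gtrsim bnK\Delta\gtrsim\sqrt{K^3Td/m}$. ∎

### B.3 Undiscovered Arms

The next construction is the usual product of bandit instances (cf. Agarwal et al. 2012). The additional step is to show that the head collects only a constant amount of information about each group.

**Lemma 6.** *Assume (3), independent rewards and yearly refits. Then $R^*\gtrsim\sqrt{KNTd/(m\log(N/K))}$.*

*Proof.* Let $b=\lfloor d/\log(L+1)\rfloor$ and $\Delta^2=bL/(16mT)$. By (3), $16K\Delta^2\le1$.

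Each round has a uniform regime $i\in[b]$ and presents a standard population with group contexts $(i,j)$. For $\theta\in\{0,\dots,L\}^b$, let $f_\theta(i,j)$ equal $1/2+\Delta$ if $\theta_i=j$ and $1/2-\Delta$ otherwise. Every $f_\theta$ is $1/2$ on safe arms. Group rewards are independent Bernoulli variables.

Draw the $\theta_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[L]$. Let $P_{ij}$ be the joint law of the history and the other coordinates of $\theta$, given $\theta_i=j$. Let $n_{ij}$ count the audits of context $(i,j)$. Write "avg" for the average over $(i,j)\in[b]\times[L]$.

*Information.* Let $W$ be the running sum of $2r-1$ over the audits of $(i,j)$. If a round starts with $W<0$, then $\theta_i=0$ fits strictly better than $\theta_i=j$, so group $(i,j)$ is outside the head. Audits made in this state total at most $mT$ over all groups. Their average expectation under $P_{i0}$ is therefore at most $2mT/(bL)$.

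Under $P_{i0}$, extend the group's audited rewards to an infinite i.i.d. sequence, and let $W_k$ be the sum after $k$ terms. By Hoeffding's lemma, $\exp(2\Delta W_k+2\Delta^2k)$ is a supermartingale. Hence the last index $\rho$ with $W_\rho\ge0$ satisfies $\Pr(\rho\ge k)\le\exp(-2\Delta^2k)$, and $\mathbb E\rho\le1/(2\Delta^2)$. At most $\rho+K$ audits of the group occur in rounds that start with $W\ge0$.

The divergence between the two Bernoulli laws is at most $16\Delta^2$. By the chain rule,
$$\operatorname{avg}\mathrm{KL}(P_{i0}\|P_{ij})\le16\Delta^2\Big(\frac{2mT}{bL}+\frac1{2\Delta^2}+K\Big)\le11.$$
Let $E_{ij}=\{n_{ij}>KT/(2b)\}$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$ (Lattimore and Szepesvári 2020, Theorem 14.2). With Jensen's inequality it gives
$$\operatorname{avg}\big[P_{i0}(E_{ij})+P_{ij}(E_{ij}^c)\big]\ge\tfrac12\exp(-11).\tag{12}$$

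*Regret.* Write the prior-averaged regret as $\beta KT\Delta$.

When $\theta_i=0$, each audit of a group in regime $i$ loses $\Delta$. Markov's inequality gives $\operatorname{avg}P_{i0}(E_{ij})\le4\beta$.

When $\theta_i=j$, regime $i$ loses at least $\Delta(KV_i-n_{ij})\ge0$, where $V_i$ is its number of visits. Chebyshev's inequality gives $\Pr(V_i<3T/(4b))\le16b/T$. It follows that $\operatorname{avg}P_{ij}(E_{ij}^c)\le8\beta+16b/T$.

For large $C_0$, (12) now forces $\beta\gtrsim1$. Substituting $\Delta$ proves the lemma. ∎

**Proof of Theorems 1 and 3.** Appendix A gives the upper bounds. Lemma 4 with $M=m$ gives both lower bounds of Theorem 1. It uses a single instance, so knowing the law does not help. In Theorem 3, the lower bound for arbitrary rewards follows by taking the larger of the bounds in Lemma 4 (with $M=K$) and Lemma 5. The lower bound for independent rewards is Lemma 6. ∎

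### B.4 I.i.d. Arms

**Proof of Theorem 2.** Let $L=\lfloor N/K\rfloor$, let $n$ be the power of two in $(T/4,T/2]$, and put $\delta=1/(20\sqrt n)$. We choose $\Delta\in(\delta,1/2]$ below.

*The instance.* Independently, each arm belongs to each group $j\in[L]$ with probability $K/(16N)$, and is safe otherwise. Group arms pay $1/2-\Delta$. All safe arms in round $t$ pay $(1+s_t)/2$, where $s_t$ is a uniform sign.

The class contains $f^*$ and $2L$ decoys. Decoy $(j,\pm)$ predicts $1/2\pm\delta$ on safe arms, $1/2+\Delta$ on its *favoured* group $j$, and $1/2-\Delta$ on the other groups.

Let $F_t=(K-\#\text{safe arms})_+$. By Hoeffding's inequality, $\Pr(F_t>0)\le\exp(-N/3)$. So $\mathbb EF_t\le1/100$ for large $C_0$.

*Decoys fit the common noise.* Let $k_t$ be the number of safe arms audited in round $t$. Given the past, with probability at least $1/2$ we have $F_t=0$ and the favoured group, if any, has at most $K/4$ arms. In that case $k_t\ge K/4$.

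The martingale sum $X=\sum_{t<n}k_ts_t$ therefore has $\mathbb EX^2\ge K^2(n-1)/32$. Azuma's inequality gives $\mathbb EX^4\lesssim K^4n^2$. By Paley–Zygmund, $|X|\ge K\sqrt n/10$ with probability at least a universal $c_1>0$. On this event, one choice of sign lowers the squared error on safe arms, relative to $f^*$, by at least
$$\delta|X|-\delta^2Kn\ge K/400.$$

*Some group is rarely audited.* Remove the groups favoured by the last $\lceil\log_2N\rceil$ fits before round $n$. At least $L/2$ groups remain. The earlier fits cover at most $n/N$ rounds, so before round $n$ the remaining groups receive at most
$$Kn/N+mn+\sum_{t<n}F_t$$
audits. By Markov's inequality, the last sum exceeds $n/c_1$ with probability at most $c_1/100$. Thus, with probability at least $c_1/2$, the gain of $K/400$ occurs and some group has at most $C_1mT/L$ audits. Here $C_1$ is universal and does not depend on $\Delta$.

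Take $\Delta^2=KL/(2000C_1mT)$, which satisfies $\delta<\Delta\le1/2$ for large $C_0$. Favouring that group adds at most $4\Delta^2C_1mT/L=K/500$ to the squared error. So the fit at time $n$ is a decoy.

*Regret.* In each of the next $n$ rounds, the favoured group has $G\sim\mathrm{Bin}(N,K/(16N))$ arms, and the head contains $\min\{\zeta,G\}$ of them. The inequality $(G-\zeta)_+\le G(G-1)/(2\zeta)$ gives $\mathbb E\min\{\zeta,G\}\ge K/20$. An optimal set contains only $F_t$ group arms. Each such round therefore loses at least $\Delta(K/20-1/100)$ in expectation, and the total regret is $\gtrsim KT\Delta\gtrsim K\sqrt{NT/m}$. ∎
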